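# Near-Optimality of the Whittle Index Policy for Remote Estimation of Wiener and Stable Ornstein–Uhlenbeck Processes with Many Sources per Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ornee and Sun showed that scheduling $N$ Gauss–Markov sources over $L$ channels with i.i.d. transmission times is an indexable restless bandit. They computed its Whittle index and proved that the index policy is optimal when $N=L=1$. We prove a guarantee for the same policy with many sources. The sources are Wiener or stable Ornstein–Uhlenbeck processes with arbitrary parameters and weights, and the transmission times are positive with a finite fourth moment. Let $\eta$ measure the noise that a source accumulates during a transmission, relative to its threshold in the relaxed problem and maximized over sources. If $\eta$ is below an absolute constant, the cost of the policy is at most $1+C\eta^{1/6}\log^2(1/\eta)$ times the optimum, where $C$ is absolute. No global attractor or recurrence hypothesis is needed. In particular, the policy is asymptotically optimal as $N/L\to\infty$ with bounded parameters, even with one channel. The main tool is a Poisson bound on threshold crossings that holds under every sampling rule. Unstable sources are not covered, and for fixed $N/L$ our bound does not tend to one.

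## I. Introduction

In many monitoring systems, a few channels carry the measurements of a large number of sensors. A scheduler may rank the sensors by Age of Information (AoI). If it can observe the signals, it may instead rank them by their realized estimation errors.

Ornee and Sun [1] studied the second approach for sources
$$dX_{n,t}=\theta_n(\mu_n-X_{n,t})\,dt+\sigma_n\,dW_{n,t},\qquad n=1,\dots,N,\tag{1}$$
that share $L$ channels. Their main theorems establish indexability and give the Whittle index [2]. Indexability makes the index policy well defined, but it does not imply that the policy is good, even in large systems [3]. In [1], optimality is proved for $N=L=1$, and larger systems are evaluated by simulation.

This paper supplies a multi-source guarantee, assuming $\theta_n\ge0$ and positive transmission times with a finite fourth moment. The contributions are as follows.

- We bound the ratio between the cost of the policy of [1] and the optimal cost, whenever the parameter $\eta$ in (6) is below an absolute constant (Theorem 1). The bound depends on the system only through $\eta$, so all $N$ sources may be different. We also bound the error of each individual source.
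- We show that, under any causal sampling rule, the number of first threshold crossings in a given set of times has exponential moments no larger than those of a Poisson variable (Proposition 2). This replaces the usual global attractor assumption.
- We deduce asymptotic optimality as $N/L\to\infty$ with bounded parameters (Corollary 1). For Wiener sources of which none dominates, we find the optimal cost to leading order (Corollary 2).

## II. Related Work

For a single source, threshold sampling over a channel with random delay was shown to be optimal for the Wiener process in [4] and for the stable Ornstein–Uhlenbeck (OU) process in [5]. Packet losses were added for the Wiener process in [6]. Several OU sources under signal-independent scheduling were treated in [7]. The closest work is [1], whose model and policy we adopt.

The general asymptotic optimality theorems for index policies concern finite-state bandits with $L/N$ fixed, and they assume that the fluid limit has a global attractor [3], [8], [9]. For AoI, optimality was proved under a recurrence assumption in [10]. That assumption was removed in [11] for two user classes, under a condition on $L/N$. A recent result on semantic-aware estimation [12] again assumes that the empirical state-action distribution converges. The policies of [13], [14] avoid the attractor assumption for finite-state bandits, but they are not index policies. We know of no earlier near-optimality guarantee for the policy of [1] with heterogeneous sources.

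A hydrodynamic description of identical Brownian particles, in which the farthest one is reset to the origin, appears in [15]. Diffusions that jump back from a fixed boundary were studied in [16], [17]. Our proof of Proposition 2 combines Sonin's classical energy argument [18, §7.31] with the theory of Bernstein functions [19].

## III. Model and Formulation

### A. System Model

The sources obey (1) with $\theta_n\ge0$, $\sigma_n>0$, and independent Wiener processes $W_n$. Sample $i$ of source $n$ is taken and put on a channel at time $S_{n,i}$, and it is delivered at time $D_{n,i}$. Transmissions are non-preemptive. At most $L$ are in progress at once, and at most one per source. At time $0$ all channels are idle and all estimates are exact. We set $S_{n,0}=D_{n,0}=0$.

Transmission times are i.i.d. copies of a variable $Y>0$ with $\mathbb E[Y^4]<\infty$. Each is independent of the sources and of all decisions up to and including its start. Put
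$$m=\mathbb E[Y],\qquad Y_*=\big(\mathbb E[Y^4]/m\big)^{1/3},\qquad J=L/m .$$
Hölder's inequality gives $m\le Y_*$ and $\mathbb E[Y^2]\le Y_*^2$.

### B. Estimator

As in [1], the estimate for $t\in[D_{n,i},D_{n,i+1})$ is
$$\hat X_{n,t}=\mu_n+(X_{n,S_{n,i}}-\mu_n)e^{-\theta_n(t-S_{n,i})},$$
and the error is $\varepsilon_n(t)=X_{n,t}-\hat X_{n,t}$.

Let $O_n$ be the right-continuous process that is reset to $0$ at every $S_{n,i}$ and otherwise obeys
$$dO_n=-\theta_nO_n\,dt+\sigma_n\,dW_n.\tag{2}$$
Then $\varepsilon_n=O_n$ whenever source $n$ is not in service.

### C. Problem Formulation

Given weights $w_n>0$, a causal policy $\pi$ has cost
$$\mathrm{mse}(\pi)=\limsup_{t\to\infty}\sum_{n=1}^N\frac{w_n}{t}\,\mathbb E\int_0^t\varepsilon_n^2(s)\,ds .$$
Let $\mathrm{mse}_{\rm opt}$ be the infimum over all causal policies, possibly randomized. We also write $\mathrm{mse}_n(\pi)=\limsup_t t^{-1}\mathbb E\int_0^t\varepsilon_n^2\,ds$.

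The letters $c,C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We drop the subscript $n$ when one source is under discussion.

## IV. Main Results

### A. The Whittle Index Policy

Let $b=\theta/\sigma^2$, $\gamma=\mathbb E\int_0^Ye^{-2\theta s}ds$, and $\kappa=\mathbb E[e^{-2\theta Y}]=1-2\theta\gamma$. The generator of (2) is $\mathcal G=\frac{\sigma^2}{2}\partial_x^2-\theta x\,\partial_x$. Define
$$T(x)=\frac2{\sigma^2}\int_0^{|x|}\!\!\int_0^y e^{b(y^2-z^2)}dz\,dy,\qquad R(x)=\frac2{\sigma^2}\int_0^{|x|}\!\!\int_0^y z^2e^{b(y^2-z^2)}dz\,dy .$$
These are the functions $R_{n,1},R_{n,2}$ of [1]. They satisfy $\mathcal GT=1$, $\mathcal GR=x^2$, and
$$x^2=\sigma^2T(x)-2\theta R(x).\tag{3}$$
Set $q=R'/T'$, $B=R/T$ and $A=qT-R$, all with value $0$ at $x=0$. For a Wiener source, $T=x^2/\sigma^2$, $q=x^2/3$, $B=x^2/6$ and $A=x^4/(6\sigma^2)$.

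**Proposition 1** ([1, Theorems 1 and 2]). *The problem is indexable. A source in service has index $-\infty$. A source that is not in service and has error $x$ has index*
$$\alpha(x)=\frac wm\Big\{\big(\gamma\sigma^2+\kappa q(x)\big)\tau(x)-\mathbb E\int_{D_i}^{D_{i+1}}\varepsilon^2(s)\,ds\Big\},\qquad \tau(x)=\mathbb E[D_{i+1}-D_i].\tag{4}$$
*Here $i\ge1$, and the expectations refer to the rule that, after each delivery, samples as soon as $|\varepsilon|\ge|x|$.*

**Lemma 1.** *Let $V$ solve (2) from $V_0=0$ without resets, independently of $Y$, and let $M=\max\{|x|,|V_Y|\}$. Then*
$$\tau(x)=\mathbb E[T(M)],\qquad \alpha(x)=\frac{w\kappa}{m}\,\mathbb E\big[q(x)T(M)-R(M)\big].\tag{5}$$
*On $[0,\infty)$, $\alpha$ increases continuously and strictly from a negative value to $\infty$.*

*Proof.* See Appendix A. ∎

The first formula in (5) is in [1, Lemma 1]. We evaluate the integral in (4) directly, because the expression in [1, (36)] leaves out the decay of the error during a transmission when $\theta\ne0$.

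The *Whittle index policy* $\pi_W$ of [1] acts whenever a channel is idle and some source has a nonnegative index. It then samples a source of largest index. Ties are broken arbitrarily, and deliveries at a given time are processed before decisions at that time.

For $\lambda\ge0$, let $v_n(\lambda)>0$ solve $\alpha_n(v)=\lambda$. Let $\lambda^*$ be the least $\lambda\ge0$ with $\sum_n m/\tau_n(v_n(\lambda))\le L$. This is the price at which the channel constraint holds on average. Define
$$v_n=v_n(\lambda^*),\qquad \eta=\max_n\frac{\sigma_n^2Y_*}{v_n^2},\qquad e_n=\gamma_n\sigma_n^2+\kappa_nB_n(v_n).\tag{6}$$
These quantities come from single-source formulas and one scalar equation. They do not involve the dynamics of $\pi_W$.

### B. Threshold Crossings under an Arbitrary Policy

Fix levels $y_n>0$. Source $n$ raises an *alarm* at the first time $s$ in each interval $(S_{n,i},S_{n,i+1}]$ at which $|O_n(s-)|=y_n$, if there is such a time. Let $\mathcal A(U)$ count the alarms of all sources in a set of times $U$, and let $|U|$ be the length of $U$.

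**Proposition 2.** *Let $\theta_n\ge0$, and let the $O_n$ be reset by any joint causal rule that makes finitely many resets in bounded time. For every deterministic finite union $U$ of bounded intervals and every $z\ge0$,*
$$\mathbb E\big[(1+z)^{\mathcal A(U)}\big]\le\exp\Big(z\,|U|\sum_{n}\frac1{T_n(y_n)}\Big).\tag{7}$$

*Proof.* See Appendix B. ∎

Thus no scheduler can make the alarms arrive in bursts. Age thresholds behave differently, since sources that are reset together reach a given age together. Appendix B also shows that (7) fails for every $\theta<0$.

### C. Near-Optimality

**Theorem 1.** *There are absolute constants $\eta_0>0$ and $C$ such that the following holds for every system of Section III with $\eta\le\eta_0$.*

*(a) Every causal policy $\pi$ satisfies $\mathrm{mse}(\pi)\ge(1-C\eta^2)\sum_nw_ne_n$.*

*(b) Every source satisfies $\mathrm{mse}_n(\pi_W)\le\big(1+C\eta^{1/6}\log^2(1/\eta)\big)e_n$.*

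*Consequently, after enlarging $C$,*
$$\mathrm{mse}(\pi_W)\le\big(1+C\eta^{1/6}\log^2(1/\eta)\big)\,\mathrm{mse}_{\rm opt}.$$

*Proof sketch.* Part (a) is a Lagrangian bound. For (b), take an index level slightly above $\lambda^*$, and call a period congested if all samples in it exceed that level. During congestion the channels serve such samples at rate $J$. Alarms at a slightly higher level occur almost only during congestion, and by Proposition 2 they occur there at a rate below $J$. A union bound handles the fact that the congested set is random. So the frequency of samples above a level decays geometrically as the level rises, and each error rarely exceeds $v_n$ by much. The full proof is in Appendices C and D. □

We have not optimized the constants or the exponent.

### D. Many Sources per Channel

**Corollary 1.** *Fix $K\ge1$. Consider systems of Section III with $Y_*\le Km$, $\theta_nm\le K$ and $w_n\sigma_n^2\le Kw_k\sigma_k^2$ for all $n,k$.*

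*(a) Uniformly over these systems, $\mathrm{mse}(\pi_W)/\mathrm{mse}_{\rm opt}\to1$ as $N/L\to\infty$.*

*(b) If also $\theta_nmN/L\le K$ for all $n$, and $N/L$ exceeds a constant depending on $K$, then*
$$\mathrm{mse}(\pi_W)/\mathrm{mse}_{\rm opt}\le1+C_K(L/N)^{1/6}\log^2(N/L).$$

The condition in (b) says that serving every source once takes a bounded number of source time constants. It holds, for example, when the source parameters stay bounded and the speed of a single channel grows in proportion to $N$.

**Corollary 2.** *Let all $\theta_n=0$. Put $a_n=\sigma_n\sqrt{w_n}$ and*
$$\rho=\frac{Y_*}{m}\cdot\frac{L\max_na_n}{\sum_na_n}.$$
*If $\rho$ is below an absolute constant, then both $\mathrm{mse}(\pi_W)$ and $\mathrm{mse}_{\rm opt}$ equal*
$$\Big(1+O\big(\rho^{1/6}\log^2(1/\rho)\big)\Big)\frac{m}{6L}\Big(\sum_na_n\Big)^2,$$
*with an absolute implied constant. Every signal-agnostic policy costs at least $\frac m{2L}(\sum_na_n)^2$.*

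*Proof of both corollaries.* See Appendix E. ∎

The factor-three advantage of signal-aware sampling, known for one Wiener source at low sampling rates [4], therefore persists under the hard channel constraint as $\rho\to0$.

## V. Conclusion

For Wiener and stable OU sources, the signal-aware Whittle index policy is near-optimal once one transmission adds little noise relative to every source's threshold. Two questions remain open. For fixed large $N/L$, Corollary 1 gives a small gap uniformly in $N$, but we have not shown that the gap vanishes as $N\to\infty$. For unstable sources, Proposition 2 fails, so a different argument would be needed.

## Appendix A: Proof of Lemma 1

We prove Lemma 1 together with the following estimates, which are uniform in $\theta\ge0$.

**Lemma 2.** *Let $x>0$ and $\xi=\sigma^2Y_*/x^2$.*

*(a) $T(x)/x^2$ is nondecreasing, $x^2e^{bx^2/3}\le\sigma^2T(x)\le x^2e^{bx^2}$, and $xT'/T\asymp1+bx^2$.*

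*(b) The functions $q$ and $B$ are increasing, $q\le x^2/3$, and*
$$q\asymp B\asymp\frac{x^2}{1+bx^2},\quad A\asymp xA'\asymp\frac{x^4}{\sigma^2(1+bx^2)},\quad T'(q-B)\le\frac{Cx^3}{\sigma^2},\quad xB'\le CB .$$

*(c) We have $T\le\tau\le T+m\le(1+\xi)T$ and $(1-C\xi^2)\,w\kappa A\le m\alpha\le w\kappa A$. If $\xi$ is below an absolute constant, then $x\alpha'\asymp\alpha\asymp w\kappa A/m$.*

*Proof of (a).* From $\mathcal GT=1$ we get $\sigma^2T=\sum_{k\ge1}t_kx^{2k}$, with $t_1=1$ and $t_{k+1}=\frac{2bk}{(k+1)(2k+1)}t_k$. Hence $bt_k/3\le kt_{k+1}\le bt_k$. This gives the monotonicity, both exponential bounds, and $\frac23bx^2T\le xT'-2T\le2bx^2T$.

*Proof of (b).* We have $q(x)=\int_0^xz^2e^{-bz^2}dz\big/\int_0^xe^{-bz^2}dz\le x^2/3$. The ratio $q/x^2$ is a positive continuous function of $bx^2\in[0,\infty)$, asymptotic to $1/(2bx^2)$. This gives the estimate for $q$.

Differentiation gives $q'=2(x^2-q)/(\sigma^2T')>0$ and $A'=q'T$. The estimate for $xA'$ follows from (a), and integration gives the estimate for $A$.

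Since $B=T^{-1}\int_0^xq\,dT$ and $T(x/2)\le T(x)/4$, we have $\frac34q(x/2)\le B(x)\le q(x)$. Finally, $T'(q-B)=AT'/T\asymp x^3/\sigma^2$. Therefore
$$0<xB'=xT'(q-B)/T\le Cx^4/(\sigma^2T)\le CB .$$

*Proof of (5).* We have $\mathbb E[T(V_s)]=s$. This is clear for $\theta=0$. For $\theta>0$ the variance of $V_s$ is below $1/(2b)$, while $T$ and its derivatives are bounded by polynomials times $e^{bx^2}$. So we may differentiate the Gaussian integral and integrate by parts to get $\frac d{ds}\mathbb E[T(V_s)]=\mathbb E[\mathcal GT(V_s)]=1$. In the same way,
$$\mathbb E[R(V_s)]=\int_0^s\mathbb E[V_u^2]\,du\le\sigma^2s^2/2 .$$

The time between samples is distributed as $\zeta=\inf\{s\ge Y:|V_s|\ge|x|\}$, and $|V_\zeta|=M$. Dynkin's formula on $[Y,\zeta]$ gives $\mathbb E[\zeta]=\mathbb E[T(M)]$ and $\mathbb E\int_0^\zeta V_s^2ds=\mathbb E[R(M)]$.

During the next transmission, the error is $V_\zeta e^{-\theta s}$ plus an independent copy of $V$. By (3), the expected integral in (4) is therefore
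$$\mathbb E[R(M)+\gamma M^2]=\mathbb E[\gamma\sigma^2T(M)+\kappa R(M)].$$
Substitution gives (5). It follows that $\alpha(0)<0$ and, since $qT'=R'$, that $\alpha'=w\kappa q'\tau/m>0$ on $(0,\infty)$.

*Proof of (c).* The bounds on $\tau$ follow from $T(x)\le T(M)\le T(x)+T(V_Y)$ and from $m\le\xi x^2/\sigma^2\le\xi T$. By (5),
$$\frac{m\alpha(x)}{w\kappa}=A(x)-\mathbb E\int_x^M\big(q(y)-q(x)\big)\,dT(y).\tag{8}$$

Let $\tilde Q(x)=\sigma^2T'(x)/(2x)$, which is at least $1+bx^2/3$ by (a). For $\theta>0$, (3) gives $q=(1-1/\tilde Q)/(2b)$. In particular $\gamma\sigma^2+\kappa q=\frac{\sigma^2}{2\theta}(1-\kappa/\tilde Q)$, which is the form of this factor in [1].

For $y\ge x$ we obtain $q(y)-q(x)\le q(y)/\tilde Q(x)$, and this also holds for $\theta=0$. The last term of (8) is thus at most
$$\frac{\mathbb E[R(V_Y)]}{\tilde Q(x)}\le\frac{\sigma^2Y_*^2}{2(1+bx^2/3)}\le C\xi^2A(x).$$
This proves the bounds on $\alpha$ and shows that $\alpha\to\infty$. For small $\xi$ we have $\tau\asymp T$, so $mx\alpha'\asymp w\kappa xA'\asymp m\alpha$. ∎

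## Appendix B: Proof of Proposition 2

We use the following facts from [19, Chapters 1, 3 and 7].

- If $f(\omega)=\sum_jc_j/(\omega+\omega_j)$ is finite and nonzero for $\omega>0$, with $c_j,\omega_j\ge0$, then $1/f$ is a Bernstein function.
- Bernstein functions form a convex cone closed under pointwise limits. If $f$ is Bernstein, then $e^{-f}$ is completely monotone.
- Completely monotone functions are closed under pointwise limits. They are exactly the Laplace transforms of nonnegative measures on $[0,\infty)$.

**Step 1: Two nonnegative measures.** For $\omega>0$, let $\varphi_\omega$ be the even solution of $\mathcal G\varphi=\omega\varphi$ with $\varphi(0)=1$. It is increasing on $[0,\infty)$. It satisfies $\varphi_\omega\ge1+\omega T$, and $(\varphi_\omega(x)-1)/T(x)\to\omega$ as $x\to0$.

Fix $u>0$. Let $\phi_j$ be the Neumann eigenfunctions of $-\mathcal G$ on $[0,u]$, orthonormal for the weight $e^{-bx^2}$, with eigenvalues $0=\omega_0<\omega_1<\cdots$. Evaluate the Green function of $\omega-\mathcal G$ at $(x,u)$, first by the Wronskian formula and then by Mercer's theorem:
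$$\frac{2e^{bu^2}\varphi_\omega(x)}{\sigma^2\varphi_\omega'(u)}=\sum_j\frac{\phi_j(x)\phi_j(u)}{\omega+\omega_j}.$$
Subtracting the case $x=0$ from the case $x=u$ gives
$$\frac{\varphi_\omega(u)-1}{\varphi_\omega'(u)}=\frac{\sigma^2e^{-bu^2}}2\sum_{j\ge1}\frac{\phi_j(u)\big(\phi_j(u)-\phi_j(0)\big)}{\omega+\omega_j}.\tag{9}$$

Sonin's identity reads
$$\frac d{dx}\Big(\omega_j\phi_j^2+\frac{\sigma^2}2\phi_j'^2\Big)=2\theta x\,\phi_j'^2\ge0.\tag{10}$$
Since $\phi_j'$ vanishes at both ends, $|\phi_j(u)|\ge|\phi_j(0)|$. All numerators in (9) are therefore nonnegative, and $\varphi'_\omega(u)/(\varphi_\omega(u)-1)$ is a Bernstein function of $\omega$.

Now fix $y>0$. For $0<x\le y$,
$$\frac{\varphi_\omega(x)-1}{\varphi_\omega(y)-1}=\exp\Big(-\int_x^y\frac{\varphi_\omega'(u)}{\varphi_\omega(u)-1}\,du\Big)$$
is the Laplace transform of a nonnegative measure $\nu_x$. Set $\nu_0=0$. Dividing by $T(x)$ and letting $x\to0$ shows that $\omega/(\varphi_\omega(y)-1)$ is the Laplace transform of a nonnegative measure $\nu$. Its mass is at most $1/T(y)$, because $\varphi_\omega\ge1+\omega T$.

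**Step 2: A test function.** Let $\psi(s)=\sum_{j\ge1}\psi_je^{-js}$ be a finite sum with real coefficients that is nonnegative on $[0,\infty)$. For $|x|\le y$ define
$$H(s,x)=\sum_j\psi_je^{-js}\frac{\varphi_j(x)-1}{\varphi_j(y)-1}=\int\psi(s+u)\,\nu_{|x|}(du),$$
$$k(s)=\sum_j\frac{j\,\psi_je^{-js}}{\varphi_j(y)-1}=\int\psi(s+u)\,\nu(du).$$
The sums show that $H$ is smooth, $H(s,0)=0$, $H(s,\pm y)=\psi(s)$, and $(\partial_s+\mathcal G)H=k$. The integrals show that $H,k\ge0$ and $\int_0^\infty k\le T(y)^{-1}\int_0^\infty\psi$.

**Step 3: A supermartingale.** Construct $H_n,k_n$ for each source, using the same $\psi$. Let $I_n(s)$ indicate that source $n$ has raised no alarm after its latest reset. Put
$$Z_n(s)=e^{-z\int_0^sk_n}\,\big(1+zI_n(s)H_n(s,O_n(s))\big)\prod_{\text{alarms }s'\le s\text{ of }n}\big(1+z\psi(s')\big).$$

An alarm moves the factor $1+z\psi$ into the product and leaves $Z_n$ unchanged. A reset cannot increase $Z_n$, because $H_n\ge0$. Between these events the drift of $Z_n$ is a positive multiple of $zk_n-zk_n(1+zH_n)$ if $I_n=1$, and of $-zk_n$ if $I_n=0$. Both are nonpositive.

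The martingale part of $Z_n$ is an integral against $W_n$, so different $Z_n$ have zero continuous covariation. Hence $\prod_nZ_n$ is a nonnegative local supermartingale started at $1$. Fatou's lemma gives
$$\mathbb E\prod_{\text{all alarms }s'}\big(1+z\psi(s')\big)\le\exp\Big(z\int_0^\infty\psi\cdot\sum_n\frac1{T_n(y_n)}\Big).$$

Finally, choose a continuous, compactly supported $\bar\psi\ge1_U$ whose integral is close to $|U|$. By the Weierstrass theorem, $\bar\psi(-\log x)/x$ can be approximated uniformly from above on $[0,1]$ by a polynomial $P$. Then $\psi(s)=e^{-s}P(e^{-s})\ge1_U(s)$, and $\int\psi$ is arbitrarily close to $|U|$. This proves (7). ∎

**Remark (failure for $\theta<0$).** Take one source and reset it at each alarm. The mean alarm measure has Laplace transform $1/(\varphi_\omega(y)-1)$. If (7) held, letting $z\to0$ would show that
$$\frac1{\omega T(y)}-\frac1{\varphi_\omega(y)-1}$$
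is the Laplace transform of a nonnegative measure. Its singularity at $0$ is removable. For $\theta<0$ the energy in (10) strictly decreases, so $|\varphi_\omega(y)|<1$ for $\omega<0$. There is thus no real pole.

The transform of a nonnegative measure is singular at its abscissa of convergence when that is finite [20, Ch. II, §5]. So the function would be entire. But $\varphi_\omega(y)-1$ is entire of order $1/2$ in $\omega$ and has infinitely many zeros, a contradiction.

## Appendix C: Proof of Theorem 1(a)

**Step 1: The relaxed solution.** For small $\eta_0$, Lemma 2(c) gives $\lambda^*=\alpha_n(v_n)>0$. By continuity, $\sum_n1/\tau_n(v_n)=J$. Hence
$$J\le\sum_n\frac1{T_n(v_n)}\le(1+\eta)J,\qquad m\lambda^*\le w_n\kappa_nA_n(v_n)\le(1+C\eta^2)\,m\lambda^*.\tag{11}$$

**Step 2: Facts valid for every policy.** Let $N_n(t)$ count the transmissions of source $n$ started by time $t$. Truncated at $h$, their lengths sum to at most $t+h$ for one source, and to at most $L(t+h)$ for all sources. Wald's identity, followed by $h\to\infty$, gives
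$$\limsup_t\frac{\mathbb E[N_n(t)]}t\le\frac1m,\qquad\limsup_t\frac1t\sum_n\mathbb E[N_n(t)]\le J.\tag{12}$$

Fix a source and write $x_i=O(S_i-)$ for $i\ge1$. Let $f$ be $C^1$ and piecewise $C^2$, with $f(0)=0$. If $f\ge0$ and $\mathcal Gf\le f_1$ with $f_1$ bounded, then Itô's formula, localization and Fatou's lemma give
$$\mathbb E\Big[f(O(t))+\sum_{S_i\le t}f(x_i)\Big]\le\mathbb E\int_0^tf_1(O(s))\,ds.\tag{13}$$
In particular $\mathbb E[O(t)^2]\le\sigma^2t$. So when $f=x^2$, or when $f$ is constant outside a bounded interval, the stochastic integral is a martingale and (13) is an equality with $f_1=\mathcal Gf$. For $f=x^2$ it reads
$$\mathbb E[O(t)^2]+\mathbb E\sum_{S_i\le t}x_i^2+2\theta\,\mathbb E\int_0^tO^2ds=\sigma^2t.\tag{14}$$

During transmission $i$ we have $\varepsilon(s)=x_ie^{-\theta(s-S_i)}+O(s)$, and the cross term has mean zero. Therefore
$$\mathbb E\int_0^t\varepsilon^2ds=\mathbb E\int_0^tO^2ds+\mathbb E\sum_{S_i\le t}x_i^2\int_0^{\min\{D_i,t\}-S_i}e^{-2\theta s}ds.\tag{15}$$
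The last term is at most $\gamma\,\mathbb E\sum_{S_i\le t}x_i^2$. With (14) this gives
$$\mathbb E\int_0^t\varepsilon^2ds\le\gamma\sigma^2t+\kappa\,\mathbb E\int_0^tO^2ds.\tag{16}$$

If the policy has finite cost, (16) is an equality up to $o(t)$. Indeed, (15) shows that $\mathbb E\int_0^tO^2ds$ grows at most linearly. By (14), $\mathbb E[O(t)^2]-\sigma^2t$ is nonincreasing. Averaging over $[t-\sqrt t,t]$ then gives $\mathbb E[O(t)^2]=o(t)$. Keep only the terms with $S_i\le t-h$ in (15), and use (14) at time $t-h$:
$$\mathbb E\int_0^t\varepsilon^2ds\ge\gamma^{(h)}\sigma^2t+\kappa\,\mathbb E\int_0^tO^2ds-o(t),\qquad\gamma^{(h)}=\mathbb E\int_0^{\min\{Y,h\}}e^{-2\theta s}ds .$$
Letting $h\to\infty$ proves the claim.

**Step 3: The lower bound.** Let $f=q(v)T-R$ on $[-v,v]$, and let $f=A(v)$ outside. Then $f$ is $C^1$, $0\le f\le A(v)$, and $\mathcal Gf\ge q(v)-x^2$. Equality in (13) gives
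$$q(v)\,t-\mathbb E\int_0^tO^2ds\le A(v)\big(1+\mathbb E[N_n(t)]\big).$$
Multiply by $w_n\kappa_n/t$ and sum over $n$. By (11), (12) and Step 2,
$$\mathrm{mse}(\pi)\ge\sum_nw_n\big(\gamma_n\sigma_n^2+\kappa_nq_n(v_n)\big)-(1+C\eta^2)\,m\lambda^*J .$$
Now $q=B+A/T$. Moreover, (11) and Lemma 2(b) give
$$m\lambda^*J\le\sum_nw_n\kappa_n\frac{A_n(v_n)}{T_n(v_n)}\le C\sum_nw_ne_n .$$
Together these prove (a). ∎

## Appendix D: Proof of Theorem 1(b)

Throughout, the policy is $\pi_W$ and $\eta_0$ is sufficiently small. Set
$$g=\log(1/\eta),\qquad\delta=\eta^{1/6}g,\qquad\Delta=\delta^2/g,\qquad\ell=Y_*g/\delta^2 .$$
For $r\ge1$ let $u_n(r)=v_n(r\lambda^*)$. By Lemma 2 and (11), there is an absolute $c_0>0$ such that, for $r'\ge r\ge1$,
$$\Big(\frac{r'}r\Big)^{c_0}\le\frac{u_n(r')}{u_n(r)}\le\Big(\frac{r'}r\Big)^{C},\qquad cr^{1/4}\le\frac{u_n(r)}{v_n}\le Cr^{1/2},\tag{17}$$
$$\Gamma(r):=\sum_n\frac1{T_n(u_n(r))}\le(1+\eta)\,r^{-2c_0}J.\tag{18}$$

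Fix a horizon $t$ that is a multiple of $\ell$. By (12) we may take $t$ so large that $Jt\ge N$, $\sum_n\mathbb E[N_n(t)]\le2Jt$, and $\mathbb E[N_n(t)]\le2t/m$ for all $n$. By (16), it suffices to show for all such $t$ that
$$\frac1t\,\mathbb E\int_0^tO_n^2\,ds\le(1+C\delta g)\,B_n(v_n).\tag{19}$$

Call a sample *$r$-high* if its index exceeds $r\lambda^*$. Define
$$p(r)=\frac{\mathbb E[\#\,r\text{-high samples in }[0,t]]}{Jt}\le2,\qquad P_n(y)=\frac1t\int_0^t\mathbb P(|O_n(s)|>y)\,ds .$$
Call a time *$r$-calm* if a channel is left idle at that time, or if a sample that is not $r$-high is taken. We use three facts.

- **(F1)** At an $r$-calm time, every source not in service has $|O_n|\le u_n(r)$. This follows from the definition of $\pi_W$.
- **(F2)** If $O_n$ has no zero on $[s',s]$, then $|O_n(s)|-|O_n(s')|\le\sigma_n|W_{n,s}-W_{n,s'}|$. This holds because $\theta_n\ge0$.
- **(F3)** Among the transmissions started by time $t$, the $r$-high ones have expected total length $Lt\,p(r)$. Those longer than $h$ have expected number at most $2Jt(Y_*/h)^4$ and expected total length at most $2Lt(Y_*/h)^3$. For a single source the last bound is $2t(Y_*/h)^3$. All of this follows from Wald's identity and $\mathbb E[Y^4]=mY_*^3$.

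**Lemma 3.** *For $r\ge1$ and $y>0$,*
$$P_n(u_n(r)+y)\le p(r)+C\,(\sigma_n^2Y_*/y^2)^{5/2}.$$

*Proof.* Call a transmission long if it lasts more than $h$. Choose a time $s\in[0,t]$ and a channel uniformly at random. By (F3), except with probability $p(r)+6(Y_*/h)^3$, both of the following hold:

1. The channel carries neither an $r$-high nor a long transmission at time $s$.
2. No long transmission of source $n$ meets $[s-h,s]$.

By the first condition, there is an $r$-calm time in $[s-h,s]$. At that time either (F1) applies to source $n$, or the source is in a transmission that began at most $h$ earlier. In both cases $|O_n|\le u_n(r)$ at some time in $[s-2h,s]$.

If $|O_n(s)|>u_n(r)+y$, apply (F2) from the last such time. It gives $\sigma_n|W_{n,s}-W_{n,s'}|>y$ for some $s'\in[s-2h,s]$. This has probability at most $2e^{-y^2/(4\sigma_n^2h)}$.

Put $\xi=\sigma_n^2Y_*/y^2$ and $h=Y_*\xi^{-5/6}$. The two error terms total $6\xi^{5/2}+2e^{-\xi^{-1/6}/4}\le C\xi^{5/2}$. ∎

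**Lemma 4.** *There is $r_1\in[1,1+C\delta]$ with $p(r_1)\le C\delta^2$.*

*Proof.* Fix $r\ge1$, put $r'=re^\Delta$, and place the alarms at the levels $u_n(r')$. Each $r'$-high sample is strictly preceded by its own alarm, so $Jt\,p(r')\le\mathbb E[\mathcal A([0,t))]$.

Divide $[0,t)$ into half-open cells of length $\ell$. A cell is *congested* if it contains no $r$-calm time. Let $U$ be the union of those cells whose predecessor is congested. In this proof a transmission is long if it lasts more than $\delta\ell$. Note that $\delta\ell\ge Y_*/\delta$.

*Step 1: The length of $U$.* In a congested cell every channel is occupied throughout, and every transmission that starts in the cell is $r$-high. On each channel at most one other transmission overlaps the cell. It is either long or overlaps the cell for at most $\delta\ell$. So $r$-high and long transmissions have total length at least $(1-\delta)L|U|$. By (F3),
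$$(1-\delta)\,\mathbb E|U|\le\big(p(r)+2\delta^3\big)t.\tag{20}$$

*Step 2: Alarms in $U$.* For each deterministic union $U'$ of cells, let
$$\Phi(U')=\mathcal A(U')\log(1+\delta)-\big(\delta\Gamma(r')+g/\ell\big)|U'| .$$
Proposition 2 gives $\mathbb E[e^{\Phi(U')}]\le\eta^{|U'|/\ell}$. Summing over all $U'$ shows that the random set $U$ satisfies $\mathbb E[e^{\Phi(U)}]\le(1+\eta)^{t/\ell}$. By Jensen's inequality, $\mathbb E[\Phi(U)]\le\eta t/\ell$.

We have $\log(1+\delta)\ge\delta/(1+\delta)$, $g/\ell=\delta^2/Y_*\le\delta^2J$, and $\eta\le\delta^2$. Therefore
$$\mathbb E[\mathcal A(U)]\le(1+\delta)\big(\Gamma(r')+\delta J\big)\mathbb E|U|+2\delta^3Jt.\tag{21}$$

*Step 3: Alarms outside $U$.* First set aside every alarm for which the latest earlier transmission of the same source is long. There is at most one such alarm per long transmission, so their expected number is at most $2\delta^4Jt$.

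Consider any other alarm outside $U$, raised by source $n$ at time $s$. We claim that $|O_n|\le u_n(r)$ at some time in $[s-3\ell,s)$. In the first cell, time $0$ serves. Otherwise the preceding cell contains an $r$-calm time $s'$. If source $n$ is not in service at $s'$, use (F1). If it is, its latest sample before $s$ was either taken after $s'$, or began a transmission that covers $s'$ and is not long. At that sample $O_n=0$, which proves the claim.

Write $y=u_n(r)$ and $y''=u_n(r')$, and let $y'$ be their midpoint. By (17), both gaps are at least $c_0\Delta y/2$. Let $\zeta_1<\zeta_2<\cdots$ be the stopping times at which $|O_n|$ completes an upcrossing of $[y,y']$.

Apply Itô's formula to $T(O_n)$ during the upcrossing attempts, as in Doob's upcrossing argument. The drift is $1$, and resets only decrease $T(O_n)$. Each completed attempt gains at least $T(y')-T(y)$, and an unfinished one loses at most $T(y)$. Since $T(x)/x^2$ is nondecreasing,
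$$\mathbb E\,\#\{i:\zeta_i\le t\}\le\frac{t+T(y)}{T(y')-T(y)}\le\frac C\Delta\Big(\frac t{T(y)}+1\Big).$$
By (18) and $N\le Jt$, the sum of these bounds over all sources is at most $CJt/\Delta$.

Associate with our alarm the first $\zeta_i$ after the last time before $s$ at which $|O_n|\le y$. Distinct alarms are separated by a reset, so they receive distinct $\zeta_i$. By (F2), $\sigma_nW_n$ moves by at least $y''-y'$ within time $3\ell$ after $\zeta_i$. Conditionally on the past at $\zeta_i$, this has probability at most
$$2\exp\Big(-\frac{c_0^2\Delta^2v_n^2}{24\sigma_n^2\ell}\Big)\le2\exp\Big(-\frac{c_0^2\delta^6}{24\eta g^3}\Big)=2e^{-c_0^2g^3/24}.$$
The right side tends to zero faster than every power of $\eta$. Hence
$$\mathbb E\big[\mathcal A([0,t)\setminus U)\big]\le C\delta^3Jt.\tag{22}$$

*Step 4: Iteration.* Combining (18) with (20)–(22) gives
$$p(re^\Delta)\le\frac{1+\delta}{1-\delta}\big((1+\eta)r^{-2c_0}+\delta\big)\,p(r)+C\delta^3 .$$
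For $r\ge r_0:=(1-6\delta)^{-1/(2c_0)}$, the coefficient of $p(r)$ is at most $1-\delta$. Iterate $\lceil g/\delta\rceil$ times from $r_0$. We reach a level $r_1\le r_0e^{2\delta}\le1+C\delta$ with $p(r_1)\le2\eta+C\delta^2\le C\delta^2$. ∎

**Lemma 5.** *For all $r\ge r_1$, $p(r)\le C\delta^2r^{-5/4}$.*

*Proof.* Let $K_0=3^{1/c_0}$ and $u=u_n(r)$. The function $f(x)=T(\max\{|x|-2u,0\})$ satisfies $\mathcal Gf\le1\{|x|>2u\}$. By (17), a $K_0r$-high sample has $|x_i|>3u$, so $f(x_i)\ge T(u)$. By (13), source $n$ takes at most $tP_n(2u)/T(u)$ such samples in expectation.

Lemma 3 and (17) give $P_n(2u)\le p(r)+C\delta^2r^{-5/4}$. Summing over $n$ and using (18),
$$p(K_0r)\le2r^{-2c_0}\big(p(r)+C\delta^2r^{-5/4}\big).$$
Choose an absolute $r_2\ge2$ with $2r_2^{-2c_0}K_0^{5/4}\le\frac12$, and let $\tilde p(r)=r^{5/4}p(r)$. Then $\tilde p(K_0r)\le\frac12\tilde p(r)+C\delta^2$ for $r\ge r_2$. On $[r_1,K_0r_2]$, Lemma 4 and the monotonicity of $p$ give $\tilde p\le C\delta^2$. The lemma follows by induction. ∎

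*Proof of (19).* Fix a source, and put $y_1=(1+\delta)u_n(r_1)$ and $y_2=(1+\delta)y_1$. By (17), $v\le y_1<y_2\le(1+C\delta)v$.

Each $y\ge y_1$ equals $(1+\delta)u_n(r)$ for some $r\ge r_1$. Lemmas 3 and 5, with (17), give
$$P_n(y)\le C\big(\delta^2+(\eta/\delta^2)^{5/2}\big)r^{-5/4}\le C\delta^2(v/y)^{5/2}.$$
Therefore
$$\Theta:=\frac1t\,\mathbb E\int_0^tO^2\,1\{|O|>y_1\}\,ds=y_1^2P_n(y_1)+\int_{y_1}^\infty2yP_n(y)\,dy\le C\delta^2v^2.$$

Let $F=B(y_2)T-R$. It is nonnegative on $[0,y_2]$ because $B$ is increasing. Define
$$f(x)=\frac1{\delta y_1}\int_{y_1}^{y_2}F(\min\{|x|,y\})\,dy\ge0 .$$
For $x\ge0$ we have $f'=\chi F'$, where $\chi$ equals $1$ on $[0,y_1]$, is linear on $[y_1,y_2]$, and vanishes beyond $y_2$. On $[y_1,y_2]$, Lemma 2(b) gives $-F'\le T'(q-B)\le Cx^3/\sigma^2$. Hence
$$\mathcal Gf=\chi\cdot\big(B(y_2)-x^2\big)+\tfrac{\sigma^2}2\chi'F'\le B(y_2)-x^2+\frac C\delta\,x^2\,1\{|x|>y_1\}.$$
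Equality in (13) shows that $\mathbb E\int_0^t\mathcal Gf(O)\,ds\ge0$. Using Lemma 2(b) again,
$$\frac1t\,\mathbb E\int_0^tO^2ds\le B(y_2)+\frac{C\Theta}\delta\le\big(1+C\delta(1+bv^2)\big)B(v).$$
This proves (19) when $bv^2\le3g$.

If $bv^2>3g$, then (14) gives $t^{-1}\mathbb E\int_0^tO^2ds\le1/(2b)$. On the other hand, (3) and Lemma 2(a) give
$$B(v)=\frac1{2b}\Big(1-\frac{v^2}{\sigma^2T(v)}\Big)\ge\frac{1-\eta}{2b}.$$
So (19) holds in this case too. ∎

## Appendix E: Proofs of Corollaries 1 and 2

Put $a_n=\sigma_n\sqrt{w_n}$ and $d_n=v_n^2/\sigma_n^2$, so that $\eta=Y_*/\min_nd_n$. With no assumption on $\eta$, Lemma 2 and the definition of $\lambda^*$ give
$$\sum_n\frac1{m+d_ne^{\theta_nd_n}}\le J,\qquad m\lambda^*\le Ca_n^2d_n^2,\tag{23}$$
$$m\lambda^*\ge\frac{c\,\kappa_na_n^2d_n^2}{1+\theta_nd_n}\quad\text{whenever }d_n\ge Y_*/\eta_0.\tag{24}$$

*Corollary 1.* By (23), there is a source $k$ for which $y=d_k/m$ satisfies $ye^{\theta_kmy}\ge N/L-1$. Since $\theta_km\le K$, we have $y\to\infty$ uniformly as $N/L\to\infty$. So (24) eventually applies to $k$, and $\kappa_k\ge e^{-2K}$ by Jensen's inequality. Comparing (24) for $k$ with (23) for any $n$ gives
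$$\frac{d_n}m\ge\frac{c_K\,y}{\sqrt{1+\theta_kmy}}.$$
Thus $\eta\to0$, and Theorem 1 gives (a).

If $\theta_km\le KL/N$, then $y\ge c_KN/L$ for large $N/L$. The right side of the last display increases with $y$, so $\eta\le C_KL/N$. This gives (b).

*Corollary 2.* Let $\bar a=\max_na_n$ and $y=\max\{Y_*,\sqrt{m\lambda^*}/\bar a\}$. By (24), $m+d_n\le Cy\bar a/a_n$ for every $n$. Then (23) gives $y\ge Y_*/(C\rho)$. For small $\rho$ this forces $y=\sqrt{m\lambda^*}/\bar a$, which is at most $Cd_n$ by (23). Hence $\eta\le C\rho$.

For Wiener sources, (11) says that $a_nd_n=(1+O(\eta^2))\sqrt{6m\lambda^*}$ and $\sum_n1/d_n=(1+O(\eta))J$. So $a_nd_n=(1+O(\eta))\sum_ka_k/J$, and
$$\sum_nw_ne_n=\sum_na_n^2\Big(m+\frac{d_n}6\Big)=(1+O(\eta))\frac{(\sum_na_n)^2}{6J}.$$
Theorem 1 now gives the first claim.

Under a signal-agnostic policy, $\mathbb E[\varepsilon_n^2(s)]$ is $\sigma_n^2$ times the expected age. The integral of the age over $[0,t]$ is at least $t^2/(2(N_n(t)+1))$. Jensen's inequality, the Cauchy–Schwarz inequality and (12) yield
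$$\mathrm{mse}(\pi)\ge\liminf_t\frac{t\,(\sum_na_n)^2}{2\sum_n(\mathbb E[N_n(t)]+1)}\ge\frac{(\sum_na_n)^2}{2J}.\qquad∎$$
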